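# An Unbiased Estimator that Improves on the Optimal Oracle in Semi-supervised High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimation of the signal level in a linear model whose covariate distribution is known and whose dimension may be proportional to the sample size. Livne, Azriel and Goldberg found the best correction of the naive estimator by averages of polynomials in the covariates. Their correction depends on the unknown coefficients, and they asked whether a statistic can match it. We construct an exactly unbiased statistic whose asymptotic variance is at most the oracle variance minus an explicit gain. The result holds uniformly over all covariate distributions whose one-dimensional projections have a bounded moment of some order above four. The covariates may be arbitrarily dependent, the noise may be heteroscedastic, and only the norm of the coefficient vector is restricted. We also show that moment bounds on the individual covariates do not suffice: for a design with entries $\pm1$, no unbiased estimator attains the oracle variance.

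## 1 Introduction

The signal level $\tau^2$ of a regression model is the part of the variance of the response that the covariates account for. It determines the noise level and, in genetic studies, the heritability of a trait. When there are as many covariates as observations and the effects are spread over many of them, the coefficients cannot be estimated consistently. Their total contribution $\tau^2$ can still be estimated at rate $n^{-1/2}$ if unlabeled data reveal the covariate distribution. The remaining question is how small the variance can be made.

Dicker (2014) gave moment estimators for Gaussian covariates, and Janson, Barber and Candès (2017) gave confidence intervals in the same setting. Dicker and Erdogdu (2016) analyzed the random-effects maximum likelihood estimator for fixed coefficients and a Gaussian design. Hu and Li (2022) extended its central limit theorem to independent, symmetric, sub-Gaussian entries and coefficients with $\|\beta\|_\infty=o(p^{-1/4})$. Related proposals include the estimating equations of Chen (2022) and the debiased estimators of Song, Lin and Sur (2024). Kong and Valiant (2018) used U-statistics to obtain rates under moment conditions alone. Chen, Liu and Mukherjee (2024) developed moment methods for generalized linear models.

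The closest work is Livne, Azriel and Goldberg (2021), henceforth LAG; see also Livne (2023). They reduce the variance of a naive U-statistic by subtracting *zero-estimators*, that is, statistics with mean zero. Their Theorem 2 identifies an oracle estimator $T_{oracle}$ that is optimal among corrections by sample means of polynomials in the covariates. Unlike the likelihood results above, this theorem requires no independence among the covariates. However, $T_{oracle}$ involves the unknown coefficients, and LAG show that estimating them directly can cost more than the correction gains. Their feasible estimators reach the oracle variance for special coefficient vectors, and they leave the general case open.

This paper makes three contributions. First, we answer that question for every covariate distribution with bounded moments of order $\kappa>4$ in all directions. One unbiased statistic asymptotically attains the oracle variance, uniformly in the coefficients and the noise distribution. Second, the same statistic goes below the oracle variance by an explicit amount. Third, we show that both conclusions fail if moments are controlled only coordinate by coordinate. We claim no novelty for Gaussian designs, where likelihood methods are available. What is new is that we need no independence, rotational invariance, concentration of quadratic forms, or condition on the shape of $\beta$.

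Section 2 gives the setting and the oracle variance. Section 3 states the two main theorems, and Section 4 constructs the estimator. Section 5 is a discussion. All proofs are in the Appendix.

## 2 The Naive and Oracle Estimators

### 2.1 Preliminaries

We observe $n\ge 2$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$Y=\beta^TX+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad E(X)=0,\qquad E(XX^T)=I. \tag{1}$$
The distribution of $X$ is known, so the last two requirements are a normalization. The conditional distribution of $\epsilon$ is unknown and may depend on $X$. The target is $\tau^2=\|\beta\|^2$. We write
$$f=\beta^TX,\qquad \sigma^2=E(\epsilon^2),\qquad \sigma_Y^2=\tau^2+\sigma^2,\qquad \gamma=p/n.$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For random variables, $\|\cdot\|_r$ is the $L^r$ norm and $\langle u,v\rangle=E(uv)$. We set $0/0=0$. The following condition involves constants $\kappa>4$ and $L\ge1$.

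**Condition $M(\kappa,L)$.** Model (1) holds, and
$$p\le Ln,\qquad \|z^TX\|_\kappa\le L\|z\|\ \text{ for all }z\in\mathbb R^p,\qquad \|\beta\|\le L,\qquad \|\epsilon\|_\kappa\le L.$$

Constants $C$ depend only on $(\kappa,L)$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform over the dimensions and distributions that satisfy this condition. They may depend on the fixed tuning constants $\lambda$, $D$ and $k$ introduced below.

### 2.2 The oracle variance

Let $W_i=X_iY_i$. The naive and oracle estimators of LAG are
$$\hat\tau^2=\frac1{n(n-1)}\sum_{i\ne i'}W_i^TW_{i'},\qquad T_{oracle}=\hat\tau^2-\frac2n\sum_{i=1}^n\{(\beta^TX_i)^2-\tau^2\}.$$
Their Theorem 2 states that, if $X$ has all moments, $T_{oracle}$ has the least variance among the estimators $\hat\tau^2+n^{-1}\sum_i\{g(X_i)-Eg(X)\}$ with $g$ a polynomial. We need their variance calculations in the following form. Put $A=E(Y^2XX^T)$.

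**Proposition 1.** *Under model (1), if $X$ and $Y$ have finite fourth moments, then*
$$\operatorname{Var}(T_{oracle})=\frac4nE(\epsilon^2f^2)+\frac{2\|A-\beta\beta^T\|_F^2}{n(n-1)}=\operatorname{Var}(\hat\tau^2)-\frac4n\operatorname{Var}(f^2).$$

Suppose the moments stay bounded and $E(\epsilon^2\mid X)$ is bounded below. If $p/n\to\infty$, Proposition 1 shows that the ratio of the two variances tends to one. The restriction $p\le Ln$ therefore keeps the range in which the oracle has an advantage.

## 3 Improving on the Oracle Estimator

### 3.1 The main result

Define
$$B=E(f^2XX^T),\qquad \tilde A=\frac1nE\{(X^TAX)XX^T\},\qquad \chi=\frac1n\{\operatorname{Var}(\|X\|^2)\}^{1/2}.$$
Let $q_*$ be the smaller root of
$$F(x)=\gamma x^2-(\tau^2+\gamma\sigma_Y^2)x+\tau^4.$$
Since $F(0)\ge0\ge F(\tau^2)$, this root lies in $[0,\tau^2]$. The gain over the oracle is described by
$$\Gamma_1=\frac{2\|B\|_F^4}{n\|B+\tilde A\|_F^2},\qquad \Gamma_2=2\gamma q_*^2-4E(Y^4)(\chi+\sqrt\chi).$$

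**Theorem 1.** *There is a statistic $T^\star$, computed from the data and the distribution of $X$ alone, with the following properties.*

1. *For all $n\ge2$ and $p$, we have $E(T^\star)=\tau^2$ whenever (1) holds and $E(Y^2)<\infty$.*
2. *For every $\kappa>4$ and $L\ge1$, uniformly under Condition $M(\kappa,L)$,*
$$n\operatorname{Var}(T^\star)\le n\operatorname{Var}(T_{oracle})-\max(\Gamma_1,\Gamma_2)+o(1). \tag{2}$$

Since $\Gamma_1\ge0$, the oracle variance is always attained asymptotically. The improvement is strict under a mild further assumption. We have $\|B+\tilde A\|_F^2\le Cn$ and $\|B\|_F^2\ge\{E(f^2\|X\|^2)\}^2/p$. Hence $\Gamma_1$ is bounded away from zero whenever $\gamma$ and $\tau^2$ are, provided that $P(\|X\|^2\ge cp)\to1$ for some $c>0$. If $\|X\|^2$ concentrates, in the sense that $\chi\to0$, the gain is at least $2\gamma q_*^2-o(1)$.

Theorem 1 is consistent with the optimality theorem of LAG. The difference $T^\star-\hat\tau^2$ is a zero-estimator, but it links many observations and uses their responses, so it lies outside their family.

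**Example 1.** Let $n=p$, $\tau^2=1$, $E(\epsilon^2\mid X)=1$ and $X\sim N(0,I)$, as in the running example of LAG. The naive and oracle variances are asymptotically $20/n$ and $12/n$. For $\beta_j=(-1)^j/\sqrt p$, their single zero-estimator leaves the variance at $20/n$, and so does their correction based on a fixed set of covariates. Here $q_*=(3-\sqrt5)/2$, and (2) gives
$$n\operatorname{Var}(T^\star)\le5+3\sqrt5+o(1)\approx11.71$$
for every direction of $\beta$. The same bound holds for any independent covariates that satisfy the condition.

**Example 2 (Example 1, continued).** Now let $X=\xi Z$, where $Z\sim N(0,I)$ and $\xi$ is an independent bounded variable with $E\xi^2=1$ and $E\xi^4=2$. The covariates are dependent and $\|X\|^2$ does not concentrate. Up to errors of bounded Frobenius norm, $B=2I$, $A=3I$ and $\tilde A=6I$. The naive and oracle variances are asymptotically $42/n$ and $22/n$. Since $\Gamma_1\to1/2$, we obtain $n\operatorname{Var}(T^\star)\le21.5+o(1)$.

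### 3.2 The role of the moment condition

Condition $M(\kappa,L)$ bounds the moments of $X$ in every direction. The next theorem shows that bounding each coordinate is not enough, even with Gaussian noise and a bounded regression function.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n=p\ge2$ be a power of two. Let $X$ be uniform on $\{\pm x_1,\dots,\pm x_p\}$, where $x_1,\dots,x_p\in\{-1,1\}^p$ are the rows of a Hadamard matrix. Let $\epsilon\sim N(0,\sigma^2)$ be independent of $X$. If $T$ is unbiased for $\tau^2$ for all $\beta$ and all $\sigma^2>0$, then there is a $\beta$ with $|\beta^TX|\le1$ such that, at $\sigma^2=1$,*
$$n\operatorname{Var}(T)\ge n\operatorname{Var}(T_{oracle})+c_0 .$$

## 4 Proposed Estimator

Throughout this section Condition $M(\kappa,L)$ holds and $n$ is large. We first treat $(\kappa,L)$ as known; the proof of Theorem 1 removes this assumption. Section 4.1 defines a family of unbiased estimators. Section 4.2 describes the structure of the covariate distribution, and Section 4.3 uses that structure to select a member of the family.

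### 4.1 Zero-estimators indexed by paths

Fix a vector $m\in\mathbb R^p$, a function $a:\mathbb R^p\to[0,1]$, a square-integrable function $\psi$ of $X$, and an integer $D\ge2$. For a sample of size $N\ge D+2$, put
$$V_i=X_i\{Y_i-(1-a(X_i))m^TX_i\}+E\{(1-a)XX^T\}m,\qquad \Delta_i=a(X_i)X_iX_i^T-E(aXX^T).$$
Then $E(V_i)=\beta$ and $E(\Delta_i)=0$. Let $U_k$ be the average of
$$V_{i_0}^T\Delta_{i_1}\cdots\Delta_{i_k}V_{i_{k+1}}$$
over all tuples of distinct indices. By independence, $E(U_0)=\tau^2$, and $U_k$ is a zero-estimator for $k\ge1$. Therefore
$$T(m,a,\psi,D)=\sum_{k=0}^D(-1)^k(k+1)U_k-\frac2N\sum_{i=1}^N\{\psi(X_i)-E\psi\} \tag{3}$$
is unbiased for every choice of the tuning parameters.

U-statistics of this shape appear in the higher-order influence functions of Robins et al. (2008) and in Kong and Valiant (2018). For $a=1$, $U_1$ is the estimated correction studied by LAG. The coefficients in (3) are those of the series of $(1+x)^{-2}$, so (3) resembles the squared norm of a debiased ridge estimator with repeated indices deleted.

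The variance of (3) is governed by two operators on $L^2(X,Y)$:
$$Jg=n^{-1/2}E(gXX^T),\qquad (Gg)(x)=n^{-1}E\{(x^TX)^2g\}.$$
With the Frobenius inner product on matrices, $J^*M=n^{-1/2}X^TMX$ and $G=J^*J$.

For functions $\alpha,\alpha'$ of $(X,Y)$, let $[\alpha,\alpha']_k$ be the average over distinct indices of
$$\{\alpha_{i_0}X_{i_0}-E(\alpha X)\}^T\Delta_{i_1}\cdots\Delta_{i_k}\{\alpha'_{i_{k+1}}X_{i_{k+1}}-E(\alpha'X)\}.$$
This is a completely degenerate U-statistic of order $k+2$. It is symmetric and bilinear in $(\alpha,\alpha')$.

**Lemma 1.** *Fix $k\ge0$. Suppose that $N/n\to1$ and $\|\alpha_j\|_\kappa\le C$ for $j=1,\dots,4$. Then, uniformly in $a$ and the $\alpha_j$,*
$$n\operatorname{Cov}([\alpha_1,\alpha_2]_k,[\alpha_3,\alpha_4]_k)=\langle\alpha_1\alpha_3,G(a^2G)^k(\alpha_2\alpha_4)\rangle+\langle\alpha_1\alpha_4,G(a^2G)^k(\alpha_2\alpha_3)\rangle+o(1).$$

### 4.2 Stratifying the covariates

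Given a finite partition of $\mathbb R^p$, a *step function* is a function of $X$ that is constant on its cells. Let $\Pi$ denote conditional expectation given the cell of $X$.

**Lemma 2.** *There is a partition, determined by $n$, $\kappa$, $L$ and the distribution of $X$, such that every cell has probability at least $1/\log n$ and $\|J(I-\Pi)\|=o(1)$.*

We fix this partition and put $\bar G=\Pi G\Pi$ and $\Sigma=\Pi(XX^T)$. Thus $\Sigma$ is a random matrix, constant on cells, with $\|\Sigma\|\le\log n$. For a step function $w$ with values in $[0,1]$, define the symmetric tensor
$$K_w(z_1,z_2,z_3,z_4)=E\Big[w\Big\{\prod_{j=1}^4z_j^TX-(z_1^T\Sigma z_2)(z_3^T\Sigma z_4)-(z_1^T\Sigma z_3)(z_2^T\Sigma z_4)-(z_1^T\Sigma z_4)(z_2^T\Sigma z_3)\Big\}\Big].$$
It would vanish if $X$ were a centered Gaussian vector within each cell. In general it is not small, but it is controlled by subexponentially many directions.

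**Lemma 3.** *There is a finite subset $\mathcal D$ of the unit ball, determined by the same quantities as the partition, such that $\log|\mathcal D|=o(n)$ and*
$$|K_w(z_1,z_2,z_3,z_4)|\le4L^4\max_{d\in\mathcal D}|d^Tz_4|+o(1)$$
*uniformly over all such $w$ and all $z_1,\dots,z_4$ in the unit ball.*

Lemma 3 is what allows arbitrary dependence among the covariates. Although $\beta$ cannot be learned, its inner products with $e^{o(n)}$ given vectors can be learned from $o(n)$ observations. The lemma is a low-complexity property of the kind used by Chatterjee and Dembo (2016) and Eldan (2018). We derive it from an inequality of Latała (2006). Lemma 2 and the iteration in the next lemma adapt regularity arguments in the style of Frieze and Kannan (1999).

### 4.3 Choosing the tuning parameters

We tune (3) on a small pilot sample. In what follows, norms and expectations refer to a new observation, with the pilot sample held fixed.

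**Lemma 4.** *There is an $n_0=o(n)$ such that the first $n_0$ observations yield a vector $m$ and step functions $t,s\ge0$ with the following properties. Always, $\|m\|\le2L$ and $\|t\|_2,\|s\|_2\le2L^4$. With probability $1-o(1)$, the vector $\delta=\beta-m$ satisfies $\|\delta\|\le L$ and*
$$\max_{d\in\mathcal D}|d^T\delta|+\|m^T\Sigma\delta\|_2+\|t-\delta^T\Sigma\delta\|_2+\|s-\Pi(\epsilon^2)\|_2=o(1). \tag{4}$$

Fix $\lambda\in(0,1/2)$ and consider the equation
$$\phi=\bar G\Big\{s+t-(1-\lambda^2)\frac{t^2}{t+\phi}\Big\} \tag{5}$$
for a nonnegative step function $\phi$. The right side is continuous and nondecreasing in $\phi$, and it lies between $0$ and $\bar G(s+t)$. Iteration from $\phi=0$ therefore converges to a solution. Equation (5) is a stratified form of the state evolution recursion (Bayati and Montanari, 2011) for linear shrinkage, although we use no result from that theory.

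**Algorithm 1.**

*Input:* the data, the distribution of $X$, and the constants $\kappa,L,\lambda$.

1. Form the partition of Lemma 2 and the set $\mathcal D$ of Lemma 3.
2. Compute $m,t,s$ from the first $n_0$ observations, as in Lemma 4.
3. Solve (5) by iteration from zero. Put $a=(1-\lambda)t/(t+\phi)$ and $\psi=(1-a)t$.
4. Let $D\ge2$ be the least integer with $\sum_{k\ge D-1}(k+1)^2(1-\lambda)^k\le\lambda$.

*Output:* $T_\lambda=T(m,a,\psi,D)$, computed from the other $N=n-n_0$ observations.

**Proposition 2.** *The estimator $T_\lambda$ is unbiased. For each fixed $\lambda$,*
$$n\operatorname{Var}(T_\lambda)\le n\operatorname{Var}(T_{oracle})-\max(\Gamma_1,\Gamma_2)+C\sqrt\lambda+o(1).$$

The statistic $T^\star$ of Theorem 1 is obtained by letting $\lambda\downarrow0$, $\kappa\downarrow4$ and $L\uparrow\infty$ slowly with $n$.

**Remark 1 (Independent covariates).** If the coordinates of $X$ are independent, then $\operatorname{Var}(X^TMX)\le C\|M\|_F^2$, so a single cell suffices in Lemma 2. The tensor $K_w$ is then diagonal, and the coordinate vectors can serve as $\mathcal D$. In this case $a$ is a constant, and the pilot step extracts the large coefficients, much like the selection step of LAG.

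## 5 Discussion

Under a directional moment condition, the oracle variance of LAG can be attained and improved upon without knowing $\beta$ and without introducing bias. Stratification handles the variation of the second moments of the covariates across the population. The pilot sample removes the part of the signal on which the remaining fourth cumulant acts. The path zero-estimators then handle the rest.

We do not claim that $T^\star$ is efficient for a given non-Gaussian design. Weighting observations by their residual variance may give further gains. The construction is theoretical: $\mathcal D$ may have superpolynomial size, we give no rate for the remainder in (2), and we report no simulations. The boundary case $\kappa=4$ is not settled here. Like LAG, we assume that the covariate distribution is known exactly, and it would be useful to determine how many unlabeled observations suffice.

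## 6 Appendix

We first record some consequences of Condition $M(\kappa,L)$. Let $X'$ be an independent copy of $X$, and put $\ell(X,X')=X^TX'/\sqrt n$. Conditioning on $X'$ and using Minkowski's inequality gives
$$E|X^TX'|^\kappa\le L^\kappa E\|X'\|^\kappa\le L^{2\kappa}p^{\kappa/2}.$$
Thus $\|\ell\|_\kappa\le C$. The operator $G$ is positive semidefinite with nonnegative kernel $\ell^2$, so
$$\|J\|^2=\|G\|\le\|G\|_{HS}\le C,\qquad \|Gg\|_{\kappa/2}\le C\|g\|_2. \tag{6}$$
Here HS denotes the Hilbert–Schmidt norm. The last bound follows from $|Gg(x)|\le\|\ell^2(x,\cdot)\|_{\kappa/2}\|g\|_2$. The Cauchy–Schwarz and Jensen inequalities also give $\|A\|\le C$ and $\|z^T\Sigma z'\|_2\le L^2\|z\|\|z'\|$.

***Proof of Proposition 1.*** Expanding each $W_i$ around $\beta$ gives
$$\hat\tau^2-\tau^2=\frac2n\sum_i(f_i^2-\tau^2)+\frac2n\sum_if_i\epsilon_i+\frac1{n(n-1)}\sum_{i\ne i'}(W_i-\beta)^T(W_{i'}-\beta).$$
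The three terms are uncorrelated, because $E(\epsilon\mid X)=0$ and the last term is degenerate. The oracle removes the first term. Since $\operatorname{Cov}(W_i)=A-\beta\beta^T$, the formulas follow. ∎

***Proof of Lemma 1.*** We use the following case of the inequality of Finner (1992). If $g_1,\dots,g_r$ are functions of independent variables, and each variable is an argument of at most four of them, then $E\prod_j|g_j|\le\prod_j\|g_j\|_4$. Its combination with truncation follows the counting lemma of Borgs et al. (2019).

*Step 1: products with a single edge.* Write $Z_i=(X_i,Y_i)$. Consider a product of a fixed number of factors of the forms $\ell(X_i,X_j)$ with $i\ne j$, $\alpha_l(Z_i)$, and $a(X_i)$. Suppose each $Z_i$ occurs in at most four factors of the first two forms. By Finner's inequality, the expectation of the product is bounded. We claim that it is $o(1)$ if some pair $\{i,j\}$ occurs in exactly one factor $\ell$.

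Replace each other factor $g$ by $g\,1\{|g|\le\log n\}$. This changes the factor by at most $C(\log n)^{1-\kappa/4}$ in $L^4$. By Finner's inequality, it changes the expectation by $o(1)$.

Now condition on all variables except $Z_i$ and $Z_j$. The truncated factors split as $g_1(Z_i)g_2(Z_j)$, with $g_1$ and $g_2$ bounded by a fixed power of $\log n$. Since $E(XX^T)=I$,
$$|E\{\ell(X_i,X_j)g_1(Z_i)g_2(Z_j)\}|=n^{-1/2}|E(g_1X)^TE(g_2X)|\le n^{-1/2}\|g_1\|_2\|g_2\|_2=o(1).$$
This proves the claim.

*Step 2: centering is negligible.* Put
$$\Phi=\alpha_1(Z_0)\alpha_2(Z_{k+1})\prod_{i=0}^k\ell(X_i,X_{i+1})\prod_{i=1}^ka(X_i),$$
and define $\Phi'$ in the same way from $\alpha_3,\alpha_4$. Both are bounded in $L^2$. Let $E_i$ integrate out $Z_i$. By multilinearity, the kernel of $[\alpha_1,\alpha_2]_k$ is $n^{(k+1)/2}\Phi_c$, where $\Phi_c=\prod_i(I-E_i)\Phi$.

The quantity $\|E_i\Phi\|_2^2$ is the expectation of $\Phi$ times a copy of $\Phi$ in which $Z_i$ is resampled. In that product, an edge at $i$ occurs only once. Step 1 gives
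$$\|\Phi_c-\Phi\|_2\le\sum_i\|E_i\Phi\|_2=o(1),$$
and the same holds for $\Phi'$.

*Step 3: the covariance.* By degeneracy, only pairs of tuples with the same set of indices contribute. Hence $n$ times the covariance equals
$$\frac{n^{k+2}}{N(N-1)\cdots(N-k-1)}\sum_\pi E\{\Phi_c(Z_0,\dots,Z_{k+1})\,\Phi'_c(Z_{\pi(0)},\dots,Z_{\pi(k+1)})\},$$
where $\pi$ ranges over permutations. The prefactor tends to one, and Step 2 allows us to drop the centering.

Unless $\pi$ is the identity or the reversal, the two paths have different edge sets, and the term is $o(1)$ by Step 1. The identity and the reversal give the two inner products in the statement. ∎

***Proof of Lemma 2.*** Fix $\theta\in(0,1)$. By (6), $G$ has at most $C/\theta^2$ eigenvalues above $\theta$. The corresponding orthonormal eigenfunctions $\varphi_j$ are functions of $X$ and can be chosen from its distribution alone. Again by (6), $\|\varphi_j\|_{\kappa/2}\le C/\theta$.

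Since $\kappa/2>2$, truncation and rounding approximate each $\varphi_j$ within $\theta^2$ in $L^2$ by a function with finitely many values. The supremum of this function and its number of values are bounded in terms of $(\theta,\kappa,L)$. The joint level sets of these functions form a partition whose size is bounded in the same terms.

Merge every cell of probability less than $\pi_0$ into the most probable cell, and give the approximating functions their values on that cell. If $\pi_0=\pi_0(\theta,\kappa,L)$ is small enough, this changes each function by at most $\theta^2$ in $L^2$, and all remaining cells have probability at least $\pi_0$. Then $\|(I-\Pi)\varphi_j\|_2\le2\theta^2$, and
$$\|J(I-\Pi)\|^2=\|(I-\Pi)G(I-\Pi)\|\le\theta+\|G\|\sum_j\|(I-\Pi)\varphi_j\|_2^2\le C\theta.$$
Finally, let $\theta\to0$ so slowly that $\pi_0\ge1/\log n$. ∎

By (6) and Lemma 2,
$$\|G-\bar G\|\le2\|J\|\,\|J(I-\Pi)\|=o(1). \tag{7}$$

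***Proof of Lemma 3.*** Let $K$ be a tensor of order four and $\mathcal I$ a partition of $\{1,2,3,4\}$. Let $\|K\|_{\mathcal I}$ be the supremum of the contraction of $K$ with arrays of unit Frobenius norm, one array for each block. Let $\mathsf g\sim N(0,I_p)$. Theorem 2 of Latała (2006) states that, for every $r\ge2$,
$$E\sup_{\|z_j\|\le1}K(z_1,z_2,z_3,\mathsf g)\le C\sum_{\mathcal I}r^{(|\mathcal I|-3)/2}\|K\|_{\mathcal I}, \tag{8}$$
where $C$ is absolute and $|\mathcal I|$ is the number of blocks. We bound these norms for $K=K_w$.

For four blocks, Hölder's inequality gives $\|K\|_{\mathcal I}\le4L^4$.

For three blocks, by symmetry it suffices to contract $K$ with a matrix $M$ and vectors $z,z'$, all of unit norm. The result is
$$E\big[w\,\{(I-\Pi)(X^TMX)\}(z^TX)(z'^TX)\big]-E\big[w\,z^T\Sigma(M+M^T)\Sigma z'\big].$$
Its absolute value is at most $L^2\sqrt n\,\|(I-\Pi)J^*\|+2\log^2n$. By Lemma 2, this is at most $\theta^2\sqrt n$ for a sequence $\theta=o(1)$ that does not depend on $w$. We may take $\theta\ge2/n$.

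Merging a singleton with another block increases the norm by a factor of at most $\sqrt p$. Indeed, a unit array on the merged block can be written as $\sum_{l=1}^pM_l\otimes e_l$ with $\sum_l\|M_l\|_F\le\sqrt p$. Thus the norms with two blocks are at most $C\theta^2n$, and the norm with one block is at most $C\theta^2n^{3/2}$.

Take $r=\theta n$ in (8). It follows that the set
$$\mathcal K_w=\{K_w(z_1,z_2,z_3,\cdot):\|z_j\|\le1\}\subset\mathbb R^p$$
has Gaussian width $E\sup_{y\in\mathcal K_w}y^T\mathsf g$ at most
$$C\sqrt n\,(\theta+\theta^{3/2}+\theta^2+\theta^{1/2})\le C\sqrt{\theta n}.$$

Sudakov's inequality (Ledoux and Talagrand, 1991, Chapter 3) states that a set of Gaussian width $\omega$ contains an $\eta$-net of cardinality at most $\exp(C\omega^2/\eta^2)$. Hence $\mathcal K_w$ contains a $\theta^{1/4}$-net of cardinality at most $\exp(C\theta^{1/2}n)$.

Take the union of these nets over all $w$ with values in $\{0,1/n,\dots,1\}$. There are at most $(n+1)^{\log n}$ such $w$. Divide the union by $4L^4$ to obtain $\mathcal D$. Rounding a general $w$ to this grid changes $K_w$ by at most $4L^4/n$ on unit vectors. Therefore every element of every $\mathcal K_w$ is within $o(1)$ of $4L^4\mathcal D$, which proves the lemma. ∎

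***Proof of Lemma 4.*** Let $\mathcal N$ be a $1/2$-net of the $L^2$ unit sphere of step functions, with $|\mathcal N|\le5^{\log n}$. For $\|m\|\le2L$, put
$$\mathcal D(m)=\mathcal D\cup(-\mathcal D)\cup\{(2L^3)^{-1}E(gXX^T)m:g\in\mathcal N\}.$$
By Hölder's inequality, this set lies in the unit ball. Let $\Lambda=o(n)$ be a deterministic upper bound on $\log\{n|\mathcal D(m)|\}$, and let $\theta=\max\{(\Lambda/n)^{1/8},1/\log n\}$.

For $\|d\|\le1$, the variable $Yd^TX$ has mean $d^T\beta$ and variance at most $C$. Take the median of $\lceil C\Lambda\rceil$ independent sample means, each based on $\lceil C/\theta^2\rceil$ observations. By the inequalities of Chebyshev and Hoeffding, this estimates $d^T\beta$ within $\theta$ for all $d\in\mathcal D(m)$ simultaneously, with probability at least $1-1/n$.

*Construction of $m$.* Start from $m=0$. In each round, compute these estimates from a fresh batch. If the estimate of $d^T(\beta-m)$ exceeds $2\theta$ for some $d\in\mathcal D(m)$, replace $m$ by $m+\theta d$ for the first such $d$. Otherwise stop. If $\|m\|$ ever exceeds $2L$, or there is no stop within $\lfloor L^2/\theta^2\rfloor+1$ rounds, return $m=0$.

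The procedure uses at most $C\Lambda/\theta^4=o(n)$ observations. With probability $1-o(1)$, all the estimates are accurate. In that case each update has $d^T\delta>\theta$, so it lowers $\|\delta\|^2$ by more than $\theta^2$. Consequently $\|\delta\|\le L$ and $\|m\|\le2L$ throughout, and the procedure stops in time.

At the stop, $d^T\delta\le3\theta$ for all $d\in\mathcal D(m)$. For a step function $g$, we have $\delta^TE(gXX^T)m=\langle g,m^T\Sigma\delta\rangle$. Hence
$$\max_{d\in\mathcal D}|d^T\delta|\le3\theta,\qquad \|m^T\Sigma\delta\|_2\le12L^3\theta.$$

*Construction of $t$ and $s$.* Take $n'=\lceil n^{3/4}\rceil$ further observations. On a cell $\mathcal C$ where $\Sigma$ equals $\Sigma_{\mathcal C}$, define
$$\hat h=\frac1{n'(n'-1)}\sum_{i\ne i'}W_i^T\Sigma_{\mathcal C}W_{i'},\qquad \hat y=\frac1{n'P(\mathcal C)}\sum_iY_i^2\,1\{X_i\in\mathcal C\}.$$
These are unbiased for the values of $\beta^T\Sigma\beta$ and $\Pi(Y^2)$ on that cell. The variance of $\hat h$ is at most
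$$\frac4{n'}\beta^T\Sigma_{\mathcal C}A\Sigma_{\mathcal C}\beta+\frac{2\operatorname{tr}\{(\Sigma_{\mathcal C}A)^2\}}{n'(n'-1)}\le\frac{C\log^2n}{\sqrt n},$$
and the variance of $\hat y$ is at most $C\log^2n/n'$. By Markov's inequality, both step functions have $L^2$ error $o(1)$ with probability $1-o(1)$.

Put $t=(\hat h-m^T\Sigma m)_+$ and $s=(\hat y-\hat h)_+$. Replace either by zero if its $L^2$ norm exceeds $2L^4$. Their targets are
$$\delta^T\Sigma\delta=\beta^T\Sigma\beta-m^T\Sigma m-2m^T\Sigma\delta,\qquad \Pi(\epsilon^2)=\Pi(Y^2)-\beta^T\Sigma\beta.$$
When $\|\delta\|\le L$, both targets are nonnegative and have $L^2$ norm at most $L^4$. This gives (4). ∎

***Proof of Proposition 2.*** Given the pilot sample, $T_\lambda$ has mean $\tau^2$. The tuning parameters are bounded by construction, so $T_\lambda$ is integrable and unbiased whenever $E(Y^2)<\infty$. Its variance is the expectation of its conditional variance. We therefore condition on the pilot sample. Below, $O(\lambda)$ denotes a quantity bounded by $C\lambda$.

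*Step 1: orthogonal decomposition.* Put $\rho=\epsilon+(1-a)\delta^TX$ and $Y^\circ=Y-(1-a)m^TX=\rho+af$. Then
$$V_i=\beta+\{Y_i^\circ X_i-E(Y^\circ X)\},\qquad \Delta_i\beta=a_if_iX_i-E(afX).$$
Let $c_k=(-1)^k(k+1)$ for $k\le D$, and $c_k=0$ for $k>D$. Expanding both ends of every path in (3) gives
$$T_\lambda-\tau^2=\frac2N\sum_i\{f_i\rho_i-\psi_i-E(f\rho-\psi)\}+\sum_{k=0}^DS_k, \tag{9}$$
where
$$S_k=c_k[Y^\circ,Y^\circ]_k+2c_{k+1}[af,Y^\circ]_k+c_{k+2}[af,af]_k.$$
For $k\le D-2$, substituting $Y^\circ=\rho+af$ yields
$$S_k=(-1)^k\{(k+1)[\rho,\rho]_k-2[af,\rho]_k\}. \tag{10}$$

The terms of (9) are degenerate of different orders, so they are uncorrelated. By Lemma 1 and the deterministic bounds of Lemma 4, $n$ times the conditional variance is at most a constant depending on $(\kappa,L,\lambda)$. The exceptional event of Lemma 4 thus contributes $o(1)$ to $n\operatorname{Var}(T_\lambda)$. From now on we work on its complement.

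*Step 2: properties of the weights.* Define the nonnegative step functions
$$h=t+m^T\Sigma m,\qquad u=s+(1-a)^2t,\qquad v=a(1-a)t,\qquad \nu=u+a^2\phi.$$
The relation $a(t+\phi)=(1-\lambda)t$ and equation (5) give
$$a\phi-(1-a)t=-\lambda t,\qquad \nu=s+t-(1-\lambda^2)\frac{t^2}{t+\phi},\qquad \phi=\bar G\nu. \tag{11}$$
In particular $\nu\le s+t$. Hence $h,u,v,\nu,\phi$ all have $L^2$ norm at most $C$, whatever the value of $\lambda$.

We next show that $Q=a\bar Ga$ has norm at most $1-\lambda$. By (11),
$$(1-a)a^2\phi\le a(1-a)^2t\le au,$$
so $a^2\phi\le a\nu\le(1-\lambda)\nu$. It follows that $Q(a\phi)\le(1-\lambda)a\phi$.

The operator $Q$ has a symmetric nonnegative kernel, constant on products of cells. Its row is zero on any cell where $a\phi=0$. This is clear if $a=0$ there. If $\phi=0$ there, it follows from $\phi=\bar G\nu$, because $\nu>0$ wherever $a>0$. Schur's test on the remaining cells gives $\|Q\|\le1-\lambda$.

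Put $H_k=\bar G(a^2\bar G)^k$. Then $\|H_k\|\le C(1-\lambda)^k$, so $R=\sum_{k\ge0}H_k$ converges. Iterating $\phi=\bar Gu+\bar G(a^2\phi)$ gives $Ru=\phi$. Since $H_ja^2H_k=H_{j+k+1}$,
$$\sum_k(k+1)H_k=R+Ra^2R,\qquad \sum_k(k+1)^2H_k=R+3Ra^2R+2Ra^2Ra^2R. \tag{12}$$
Also $aRa=\sum_{k\ge1}Q^k$ has norm at most $1/\lambda$.

*Step 3: the linear term.* Write $\approx$ for equality up to $o(1)$ in $L^2$. By (4) and $E(\epsilon\mid X)=0$,
$$\begin{gathered}\beta^T\Sigma\delta\approx\delta^T\Sigma\delta\approx t,\qquad \Pi(f^2)\approx h,\qquad \Pi(Y^2)\approx s+h,\\ \Pi(\rho^2)\approx u,\qquad \Pi(af\rho)\approx v.\end{gathered} \tag{13}$$
Lemma 3 and (4) give $K_{(1-a)^2}(\beta,\beta,\delta,\delta)=o(1)$. By the definition of $K_w$ and (13), this means that
$$E\{(1-a)^2f^2(\delta^TX)^2\}=E\{(1-a)^2(ht+2t^2)\}+o(1).$$
Both $E\{\psi(1-a)f\,\delta^TX\}$ and $E(\psi^2)$ equal $E\{(1-a)^2t^2\}+o(1)$. Therefore $n$ times the variance of the first term of (9) is at most
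$$4E(f\rho-\psi)^2+o(1)=4E(\epsilon^2f^2)+4E\{(1-a)^2(ht+t^2)\}+o(1). \tag{14}$$

*Step 4: the higher-order terms.* For $k\le D-2$, Lemma 1 together with (7), (10) and (13) gives
$$n\operatorname{Var}(S_k)=2(k+1)^2\langle u,H_ku\rangle-8(k+1)\langle u,H_kv\rangle+4\langle a^2h,H_ku\rangle+4\langle v,H_kv\rangle+o(1).$$
For every $k$, the main term on the right is at most $C(k+1)^2(1-\lambda)^k$ in absolute value. By Lemma 1 and (7), the same bound holds for $n\operatorname{Var}(S_k)$ when $k=D-1$ or $D$, up to $o(1)$.

By the choice of $D$, we may therefore sum the main term over all $k\ge0$, with error $O(\lambda)+o(1)$. By (12) and $Ru=\phi$, this sum is
$$2E(\nu\phi)+4E(a^2\phi^2-2\phi v+a^2h\phi)+4\langle a^2\phi-v,R(a^2\phi-v)\rangle. \tag{15}$$
By (11), $a^2\phi-v=-\lambda at$. The last term of (15) is thus at most $4\lambda^2\|aRa\|\,\|t\|_2^2\le C\lambda$. Again by (11),
$$a^2\phi^2-2\phi v+(1-a)^2t^2=\lambda^2t^2.$$
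Adding (14) and (15), and using $(1-a)^2t+a^2\phi=\nu-s$, we obtain
$$n\operatorname{Var}(T_\lambda\mid\text{pilot})\le4E(\epsilon^2f^2)+2E(\nu\phi)+4E\{h(\nu-s)\}+C\lambda+o(1). \tag{16}$$

*Step 5: comparison with the oracle.* Put $r=t\phi/(t+\phi)$ and $q=h-r$. By (11),
$$0\le\nu-s-r=\nu+q-(s+h)\le\lambda^2t. \tag{17}$$
We have $\|A-\beta\beta^T\|_F^2=\|A\|_F^2+O(1)$ and $\|A\|_F^2/n=\langle Y^2,GY^2\rangle$. Proposition 1, (7), (13) and (17) now give
$$\begin{aligned}n\operatorname{Var}(T_{oracle})&=4E(\epsilon^2f^2)+2\langle s+h,\bar G(s+h)\rangle+o(1)\\&=4E(\epsilon^2f^2)+2E(\nu\phi)+4E(q\phi)+2\langle q,\bar Gq\rangle+O(\lambda)+o(1).\end{aligned}$$
Since $t\le h$, we have $r\le h\phi/(h+\phi)$. Hence, pointwise,
$$q\ge\frac{h^2}{h+\phi},\qquad q\phi\ge hr. \tag{18}$$
Subtracting (16), and using (17) and (18), gives
$$n\operatorname{Var}(T_{oracle})-n\operatorname{Var}(T_\lambda\mid\text{pilot})\ge2\langle q,\bar Gq\rangle-C\lambda-o(1). \tag{19}$$
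It remains to bound $x=\langle q,\bar Gq\rangle$ from below. Note that $0\le x\le C$.

*Step 6: the gain $\Gamma_1$.* The kernel of $\bar G$ is nonnegative, and $h\le\{q(h+\phi)\}^{1/2}$ by (18). The Cauchy–Schwarz inequality gives
$$\langle h,\bar Gh\rangle^2\le x\,\langle h+\phi,\bar G(h+\phi)\rangle.$$
Put $b_1=\|B\|_F^2/n=\|Jf^2\|_F^2$ and $b_2=\|B+\tilde A\|_F^2/n=\|J(f^2+GY^2)\|_F^2$. Then $b_1\le b_2\le C$, because $B$ and $\tilde A$ are positive semidefinite.

By (7) and (13), $\langle h,\bar Gh\rangle=b_1+o(1)$. Moreover $\phi\le\bar G(s+h)\approx GY^2$, so $\langle h+\phi,\bar G(h+\phi)\rangle\le b_2+o(1)$. Thus $b_1^2\le xb_2+\eta$ for some nonnegative $\eta=o(1)$. Since also $x\ge0$ and $b_1^2/b_2\le b_2$, for $b_2>0$ we get
$$x\ge b_1^2/b_2-\min(b_2,\eta/b_2)\ge\Gamma_1/2-\sqrt\eta.$$
If $b_2=0$, then $\Gamma_1=0$ and the same conclusion holds.

*Step 7: the gain $\Gamma_2$.* Put $\bar q=E(q)$ and $\omega=\chi E(Y^4)$. Since $G1=\|X\|^2/n$, we have $\langle1,\bar G1\rangle=\gamma$ and $\|\bar G1-\gamma\|_2\le\chi$. Both $q$ and $\nu$ lie between $0$ and $s+h$, and $\|s+h\|_2^2\le E(Y^4)+o(1)$. As $\bar G$ is positive semidefinite,
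$$x\ge2\bar q\langle q,\bar G1\rangle-\gamma\bar q^2\ge\gamma\bar q^2-2\omega-o(1). \tag{20}$$

Next, $E\phi=\langle\bar G1,\nu\rangle\le\gamma E\nu+\chi\|\nu\|_2$. By (13) and (17), $E\nu=\sigma_Y^2-\bar q+O(\lambda)+o(1)$. Hence (18) and the Cauchy–Schwarz inequality give
$$\tau^4-o(1)\le(Eh)^2\le\bar q\,E(h+\phi)\le\bar q\{\tau^2+\gamma(\sigma_Y^2-\bar q)\}+\omega+C\lambda+o(1).$$
In other words, $F(\bar q)\le\omega+C\lambda+o(1)$.

The product of the roots of $F$ is $\tau^4/\gamma$, so $\gamma q_*^2\le\tau^4$. If $\bar q<q_*$, then $\gamma(q_*-\bar q)^2\le F(\bar q)$, and therefore
$$\gamma q_*^2-\gamma\bar q^2\le2\gamma q_*(q_*-\bar q)\le2\tau^2\sqrt\omega+C\sqrt\lambda+o(1).$$
If $\bar q\ge q_*$, the left side is nonpositive and the final bound still holds. Finally, $\tau^2\sqrt\omega\le E(Y^4)\sqrt\chi$. Together with (20), this gives $2x\ge\Gamma_2-C\sqrt\lambda-o(1)$.

Insert the bounds of Steps 6 and 7 into (19) and average over the pilot sample. ∎

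***Proof of Theorem 1.*** For $j\ge1$, let $T^{(j)}$ be the output of Algorithm 1 with $\kappa=4+1/j$, $L=j$, and $\lambda$ so small that the term $C\sqrt\lambda$ in Proposition 2 is at most $1/(2j)$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_j$, this algorithm is defined and its remainder in Proposition 2 is at most $1/(2j)$.

For $n_j\le n<n_{j+1}$, put $T^\star=T^{(j)}$ if $p$ and the distribution of $X$ satisfy the first two inequalities of $M(4+1/j,j)$. In all other cases put $T^\star=\hat\tau^2$. This choice depends only on $n$, $p$ and the distribution of $X$. As noted in the proof of Proposition 2, unbiasedness requires only $E(Y^2)<\infty$, so the first assertion holds.

For fixed $(\kappa,L)$, Condition $M(\kappa,L)$ implies $M(4+1/j,j)$ for all large $j$. For such $j$, (2) holds with remainder at most $1/j$ when $n_j\le n<n_{j+1}$. ∎

***Proof of Theorem 2.*** In this proof $C$ is an absolute constant. Put $\mu_j=x_j^T\beta$. Then $\mu$ ranges over $\mathbb R^p$, and $\tau^2=n^{-1}\sum_j\mu_j^2$.

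Say that observation $i$ has *label* $j$ if $X_i=\pm x_j$, and let $I_j$ be the set of observations with label $j$. Multiplying $Y_i$ by the same sign gives $y_i=\mu_j+e_i$ for $i\in I_j$. The $e_i$ are independent $N(0,\sigma^2)$ variables, independent of the labels and signs. Since the rows $x_j$ are orthogonal,
$$\hat\tau^2=\frac1{n-1}\sum_j\sum_{i\ne i'\in I_j}y_iy_{i'}.$$
Define the unobserved counterpart
$$S=\frac1{n-1}\sum_j\sum_{i\ne i'\in I_j}e_ie_{i'}.$$

*Step 1: zero-estimators are orthogonal to $S$.* The statistic $g=T-\hat\tau^2$ has mean zero for all $(\mu,\sigma^2)$. Given the labels and signs, the density $\varphi$ of $(y_1,\dots,y_n)$ belongs to an exponential family, so we may differentiate under the integral. At $\sigma^2=1$,
$$\Big(\sum_j\partial_{\mu_j}^2-2\partial_{\sigma^2}\Big)\varphi=\Big\{\sum_j\Big(\sum_{i\in I_j}e_i\Big)^2-\sum_ie_i^2\Big\}\varphi=(n-1)S\varphi.$$
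Hence $E_\mu(gS)=0$ for every $\mu$.

*Step 2: averaging over $\mu$.* Fix $\sigma^2=1$, and let the $\mu_j$ be independent Bernoulli$(\pi)$ variables with $0<\pi\le1/2$. We may assume that $T$ has finite variance at every $\mu\in\{0,1\}^p$, since otherwise there is nothing to prove.

Under the joint distribution, let $\bar S=E(S\mid\text{data})$. Then $E(g)=E(g\tau^2)=E(g\bar S)=0$, and so
$$\begin{aligned}E(T-\tau^2)^2&=E(\hat\tau^2-\tau^2)^2+2\operatorname{Cov}(g,\hat\tau^2-\bar S)+\operatorname{Var}(g)\\&\ge E(\hat\tau^2-\tau^2)^2-\operatorname{Var}(\hat\tau^2-\bar S).\end{aligned} \tag{21}$$

*Step 3: the feasible gain is of order $\pi^2$.* We have $(n-1)(\hat\tau^2-\bar S)=\sum_j\xi_j$, where
$$\xi_j=P(\mu_j=1\mid\text{data})\sum_{i\ne i'\in I_j}(y_i+y_{i'}-1).$$
By Bayes' formula,
$$P(\mu_j=1\mid\text{data})\le2\pi\exp\Big\{\sum_{i\in I_j}(y_i-1/2)\Big\}.$$
Given the labels, the $\xi_j$ are independent, and Gaussian moment bounds give $E(\xi_j^2\mid\text{labels})\le\pi^2C^{|I_j|}$. The counts $|I_j|$ are binomial with mean one, so their exponential moments are bounded uniformly in $n$. Thus the expected conditional variance of $\sum_j\xi_j$ is at most $C\pi^2n$.

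The conditional mean of $\xi_j$ is a function of $|I_j|$ bounded by $\pi C^{|I_j|}$. Resampling one label changes the sum of these means by at most $2\pi(C^{1+N'}+C^{1+N''})$. Here $N'$ and $N''$ count the other observations with the old and the new label, and each is Binomial$(n-1,1/n)$. By the Efron–Stein inequality, the variance of this sum is also at most $C\pi^2n$. Altogether,
$$n\operatorname{Var}(\hat\tau^2-\bar S)\le C\pi^2. \tag{22}$$

*Step 4: the oracle gain is of order $\pi$.* For $\mu\in\{0,1\}^p$ we have $f^2\in\{0,1\}$. Proposition 1 gives
$$n\operatorname{Var}_\mu(\hat\tau^2)-n\operatorname{Var}_\mu(T_{oracle})=4\tau^2(1-\tau^2).$$
The average of the right side over $\mu$ is $4\pi(1-\pi)(1-1/n)\ge\pi$.

By (21) and (22), the average of $n\operatorname{Var}_\mu(T)-n\operatorname{Var}_\mu(T_{oracle})$ is at least $\pi-C\pi^2$. Choose an absolute constant $\pi\le\min\{1/2,1/(2C)\}$ and put $c_0=\pi/2$. Some $\mu\in\{0,1\}^p$ attains at least the average, and its coefficient vector satisfies $|\beta^TX|\le1$. ∎
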